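\documentclass[10pt]{article}

\usepackage{amsthm,amsmath,amssymb,natbib}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Short Proof of the Exponential Rule of Fours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard deviation of an exponential population can be estimated without bias by
splitting a sample into groups and taking a weighted sum of the group ranges.
Sills and Champ (2020) showed that the variance is least when the groups have size four,
apart from at most two groups that absorb the remainder. Their proof combines logarithmic
estimates, a computation for all group sizes up to 33, and a shortest path solution of a
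relaxed integer program. We prove the full theorem, including uniqueness of the optimal
group sizes, from five exact values and one elementary inequality.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots,X_n$ be a random sample from a continuous population whose standard
deviation $\sigma$ is to be estimated. Cut the sample into consecutive groups of sizes
$n_1\geq n_2\geq\cdots\geq n_m\geq 2$, where $n_1+\cdots+n_m=n$. The list
$\lambda=(n_1,\dots,n_m)$ is called an \emph{admissible partition} of $n$, and the $n_i$
are its \emph{parts}. We also record partitions by multiplicities, so that
$\langle 3^1 4^2\rangle$ means $(4,4,3)$.

Write $R^{(i)}$ for the range of the $i$th group, that is, its largest observation minus
its smallest, and consider the unbiased estimators of $\sigma$ of the form
\begin{equation}\label{est}
 \hat\sigma=\sum_{i=1}^m a_iR^{(i)}
\end{equation}
with constant weights $a_i$. For each $\lambda$, let $\hat\sigma_\lambda$ be the one of
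least variance. We say that $\lambda$ is \emph{optimal} if it minimizes
$\Var(\hat\sigma_\lambda)$ among the admissible partitions of $n$.

\citet{GW} treated normal populations, and their computations for $n\leq100$ favored
groups of size eight. For exponential populations, \citet{SC} obtained a ``rule of
fours'' for all $n$. They express the problem as a knapsack problem and show that the
size four has the best value per observation, by calculus for sizes at least $34$ and by
direct computation for the other $31$ competing sizes. Following \citet[\S7.2]{JL}, they
then pass to a group relaxation and apply Dijkstra's algorithm, leaving $n\leq6$ to a
separate calculation. Theirs is the only earlier proof known to us.

We keep two ingredients of that paper, and derive both below. One is the variance
formula. The other is the comparison of each part with the part of best value per
observation, a standard device for knapsack problems \citep[see][]{GG,JL}: the losses
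$L_j$ of Section~\ref{sec:proof} are the edge weights of Sills and Champ multiplied by
$196$. The new observation is that these losses increase from $j=6$ onward, for a reason
that takes one line. Only the sizes $2,\dots,6$ then need to be evaluated, and their
values leave at most two candidates for each $n$.

The general plan of excluding large parts and then limiting the multiplicities of small
ones is familiar. For example, \citet{BO} use it to maximize a product of partition
numbers, where the answer also consists mostly of fours.

\section{Precise Statement of the Problem}

From now on the $X_i$ are independent with density $\theta^{-1}e^{-x/\theta}$ on
$x\geq0$, where $\theta>0$, so that $\sigma=\theta$. Put
\[ H_{j,s}=\sum_{i=1}^j\frac1{i^s}. \]

The only outside result we need is the classical description of exponential spacings
(\citealp{R}; see also \citealp[\S2.5]{DN}): if $X_{1:j}\leq\cdots\leq X_{j:j}$ are the
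order statistics of $j$ such observations, then the differences $X_{i+1:j}-X_{i:j}$,
$1\leq i\leq j-1$, are independent and exponential, with means $\sigma/(j-i)$. The range
is the sum of these differences. It therefore has mean $d_j\sigma$ and variance
$k_j^2\sigma^2$, where $d_j=H_{j-1,1}$ and $k_j^2=H_{j-1,2}$. For $j\geq2$, set
\[ C_j=\frac{d_j^2}{k_j^2}=\frac{H_{j-1,1}^2}{H_{j-1,2}}. \]

\begin{proposition}\label{prop}
For an admissible partition $\lambda=(n_1,\dots,n_m)$, let $C(\lambda)=\sum_i C_{n_i}$.
Then $\hat\sigma_\lambda$ has weights $a_i=d_{n_i}/\big(k_{n_i}^2C(\lambda)\big)$, and
\[ \Var(\hat\sigma_\lambda)=\frac{\sigma^2}{C(\lambda)}. \]
\end{proposition}

\begin{proof}
The estimator \eqref{est} is unbiased exactly when $\sum_i a_id_{n_i}=1$. In that case
the Cauchy--Schwarz inequality and the independence of the groups give
\[ 1=\Big(\sum_i a_id_{n_i}\Big)^2\leq C(\lambda)\sum_i a_i^2k_{n_i}^2
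    =C(\lambda)\,\frac{\Var(\hat\sigma)}{\sigma^2}. \]
Equality holds exactly when $a_i$ is proportional to $d_{n_i}/k_{n_i}^2$, and
unbiasedness fixes the constant of proportionality as $1/C(\lambda)$.
\end{proof}

The theorem to be proved is the following.

\begin{theorem}[The rule of fours; \citealp{SC}]\label{main}
Let $n=4q+r\geq2$, where $q$ and $r$ are integers and $0\leq r\leq3$. Then $n$ has
exactly one optimal partition, namely
\begin{itemize}
 \item $\langle4^q\rangle$ when $r=0$;
 \item $\langle4^{q-r}5^r\rangle$ when $r\in\{1,2\}$ and $q\geq r$;
 \item $\langle3^14^q\rangle$ when $r=3$;
 \item $(2)$ when $n=2$, and $(3,3)$ when $n=6$.
\end{itemize}
In particular, the optimal partition is $(n)$ for $2\leq n\leq5$.
\end{theorem}

\begin{example}
Eleven observations should be grouped as $(4,4,3)$. Proposition~\ref{prop} then gives
\[ \hat\sigma_\lambda=\frac{330R^{(1)}+330R^{(2)}+294R^{(3)}}{1651},
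   \qquad \Var(\hat\sigma_\lambda)=\frac{245}{1651}\,\sigma^2. \]
\end{example}

\section{Proof of Theorem~\ref{main}}\label{sec:proof}

\subsection{Reformulation in terms of losses}

A group of four contributes $C_4/4=121/196$ per observation to $C(\lambda)$. To measure
shortfalls from this rate, define the \emph{loss} of a part $j$, and of a partition
$\lambda$, by
\[ L_j=121j-196\,C_j,\qquad L(\lambda)=\sum_iL_{n_i}=121n-196\,C(\lambda). \]
By Proposition~\ref{prop}, the optimal partitions of $n$ are the admissible partitions
of least loss. The first five losses are as follows.
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccccc}
 j         & 2  & 3          & 4              & 5               & 6\\ \hline
 H_{j-1,1} & 1  & \frac32    & \frac{11}{6}   & \frac{25}{12}   & \frac{137}{60}\\
 H_{j-1,2} & 1  & \frac54    & \frac{49}{36}  & \frac{205}{144} & \frac{5269}{3600}\\
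 C_j       & 1  & \frac95    & \frac{121}{49} & \frac{125}{41}  & \frac{18769}{5269}\\
 L_j       & 46 & 10+\frac15 & 0              & 7+\frac{18}{41} & 27+\frac{4307}{5269}
\end{array}
\end{equation}

\subsection{Statement and proof of the key lemma}

\begin{lemma}\label{lem}
If $j=2$ or $j\geq6$, then $L_j>21$.
\end{lemma}

\begin{remark}
The number $21$ is chosen because $2L_3<21<3L_5$. A total loss below $21$ thus allows
any two parts from $\{3,5\}$, but never three.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem}]
By \eqref{table}, it suffices to show that $L_{j+1}>L_j$ for $j\geq6$. The quotient
$H_{j,1}/j$ is the average of the first $j$ terms of the decreasing sequence
$1,\frac12,\frac13,\dots$, so it decreases with $j$. For $j\geq6$ we therefore have
$H_{j,1}/j\leq H_{6,1}/6=49/120$, while $H_{j,2}>H_{3,2}=49/36$. Since
$C_j>H_{j-1,1}^2/H_{j,2}$, it follows that
\begin{equation}\label{step}
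 C_{j+1}-C_j<\frac{H_{j,1}^2-H_{j-1,1}^2}{H_{j,2}}
 =\frac{H_{j,1}+H_{j-1,1}}{j\,H_{j,2}}
 <2\cdot\frac{49}{120}\cdot\frac{36}{49}=\frac35 .
\end{equation}
Hence $L_{j+1}-L_j>121-196\cdot\frac35>0$.
\end{proof}

\subsection{Finding the partition of least loss}

The only admissible partition of $2$ is $(2)$, so let $n\geq3$, and let $\lambda$ be any
optimal partition of $n$. The partition named in Theorem~\ref{main} consists of fours
and at most two parts from $\{3,5\}$. Comparing $\lambda$ with it gives
\[ L(\lambda)\leq2L_3<21. \]
No part has negative loss, by \eqref{table} and Lemma~\ref{lem}. The lemma therefore
confines the parts of $\lambda$ to $\{3,4,5\}$. As $L_3>L_5>7$, at most two of them
differ from $4$. The parts different from $4$ have sum congruent to $r$ modulo $4$,
which leaves these possibilities:
\begin{center}
\begin{tabular}{|c|l|}
\hline
$r$ & parts of $\lambda$ different from $4$\\
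\hline
$0$ & none, or $(5,3)$\\
$1$ & $(5)$\\
$2$ & $(5,5)$ or $(3,3)$\\
$3$ & $(3)$\\
\hline
\end{tabular}
\end{center}
For $r=1$ and $r=3$, this determines $\lambda$. For $r=0$, the first choice has the
smaller loss, since $0<L_5+L_3$. For $r=2$ and $n\geq10$, both choices are available and
the first has the smaller loss, since $L_5<L_3$. For $n=6$, only $(3,3)$ is available.
In every case $\lambda$ is the partition named in Theorem~\ref{main}. \qed

\section{Conclusion}

The rule of fours follows from the five columns of \eqref{table} and the inequality
\eqref{step}. The same table gives the minimum variance. For $n\neq2,6$ it is
\[ \frac{196\,\sigma^2}{121n-\ell_r},\qquad\text{where}\quad
 (\ell_0,\ell_1,\ell_2,\ell_3)=\Big(0,\ \frac{305}{41},\ \frac{610}{41},\ \frac{51}{5}\Big). \]
The sample mean is also unbiased for $\sigma$, with variance $\sigma^2/n$. Relative to
it, the best estimator based on group ranges has asymptotic efficiency $121/196$, or
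about $61.7$ percent.

\end{document}
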